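# Can a Few Malicious Clients Corrupt an Arbitrarily Large BALANCE Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

BALANCE is a defense for decentralized federated learning (DFL). Each client accepts the models that lie within a ball around its own, and the radius of the ball is proportional to the norm of its own model. The known guarantee assumes that benign models stay bounded, and it is the same for one attacker as for many. We ask whether a vanishing fraction of malicious links does vanishing damage, and show that the answer depends on the graph.

On rings and two-dimensional tori, a single malicious link makes every benign model diverge, at a learning rate independent of the network size. In three or more dimensions it cannot. The threshold is an effective resistance, for which we prove bounds that match up to a constant. If the benign graph has second eigenvalue below 0.478, every attack through a sufficiently small fraction of the links is contained, and the error has optimal order in that fraction. Expansion alone is not enough: on graphs with second eigenvalue at most 6/7, three malicious clients make all benign models but one diverge. A fixed acceptance radius rules out these failures on every graph.

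## 1 Introduction

In DFL, clients train a model by exchanging it with their neighbors, without a server. A poisoned model that one client accepts is mixed into what that client sends next. Poison can therefore reach clients that have no malicious neighbor.

Fang et al. [1] proposed BALANCE to defend against poisoning in this setting. It is cheap, needs no bound on the number of attackers, and has been adopted in later systems [2]. Its analysis leaves two issues open. First, it assumes that the benign models have bounded norm, although the attacker influences these models. Second, its error bound depends neither on the graph nor on the number of attackers. The experiments in [1] vary the fraction of edges between malicious and benign clients (FEMB), but no theorem there involves that fraction.

**Our work:** We ask whether a small FEMB protects the typical client. One might expect so, because a few attackers exert a limited pull while every benign client pulls toward the optimum. In BALANCE, however, pulling a model outward enlarges its acceptance ball, which permits a stronger pull. We study when the network damps this feedback. Our contributions are as follows.

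- For a single malicious link, we give a resistance condition under which all clients diverge, valid on every graph. We prove a converse against all attacks on tori and on graphs whose edges have small effective resistance (Theorems 1 and 2).
- We prove that strong expanders contain attacks, with error proportional to the FEMB and without assuming bounded models (Theorem 3).
- We show that three malicious clients can corrupt an arbitrarily large expander with a smaller constant spectral gap (Theorem 4).
- We prove that with a fixed radius, the mean squared error is at most proportional to the number of malicious links per client on every graph (Theorem 5).

## 2 Preliminaries and Related Work

**Notations:** Let $\mathcal B$ be the set of $n\ge2$ benign clients and $\mathcal G_B$ the graph they induce. We write $j\sim i$ for adjacency in $\mathcal G_B$. A *malicious link* joins a benign client to a malicious one. Client $i$ has $d_i$ benign and $b_i$ malicious neighbors. Put

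$$b=\sum_i b_i,\qquad \mathrm{vol}=\sum_i d_i,\qquad \pi_i=\frac{d_i}{\mathrm{vol}},\qquad \varepsilon=\frac b{\mathrm{vol}}.$$

If edges between malicious clients are ignored, the FEMB is $2\varepsilon/(1+2\varepsilon)$. Let $D=\mathrm{diag}(d_i)$. Let $P$ be the random-walk matrix of $\mathcal G_B$, with eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$. Norms are Euclidean.

### 2.1 DFL with BALANCE

The clients minimize a risk $F$ with minimizer $w^*$. In round $t$, client $i$ sends $v_i^t=w_i^t-\eta g_i^t$, where $g_i^t$ estimates $\nabla F(w_i^t)$. It accepts a received model $v$ if

$$\|v-v_i^t\|\le\gamma_t\|v_i^t\|.\tag{1}$$

For a parameter $\alpha\in[0,1)$, it then sets

$$w_i^{t+1}=\alpha v_i^t+(1-\alpha)\cdot(\text{mean of the accepted models}).$$

If it accepts nothing, it keeps $v_i^t$.

We assume $0<\underline\gamma\le\gamma_t\le\gamma\le1$. The default in [1] is $\gamma_t=\gamma e^{-\kappa t/T}$ over $T$ rounds, with $\gamma=0.3$, $\kappa=1$ and $\alpha=1/2$. Its Variant I uses $\gamma_t=\gamma$.

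### 2.2 Poisoning Attacks to DFL

Moving a victim by many acceptable steps is the idea of the frog-boiling attack [4]. The closest work to ours is by Raynal et al. [3]. They showed experimentally that one attacker can take over a nine-node network that uses self-centered clipping, and that it can inflate an adaptive clipping radius. Gabrielli and Tolomei [5] optimize the placement of attackers, using linear gossip with additive perturbations as their model. We prove thresholds for the nonlinear rule (1) that hold uniformly in the network size.

The role of dimension in our single-link result parallels a classical fact: an arbitrarily weak attractive potential has a bound state in dimensions one and two [10].

### 2.3 Guarantees for Byzantine-robust DFL

For strongly convex $F$, the bound in [1] contains the term $2\gamma\rho\psi(1-\alpha)/(\mu\eta)$. Here $\psi$ and $\rho$ are assumed bounds on the models and gradients. The guarantees of He et al. [6] and Gaucher et al. [7] concern other aggregation rules, and limit the malicious weight at every client.

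We allow arbitrary placement of attackers and give up on a few clients, as in almost-everywhere agreement [8] and majority dynamics on expanders [9]. The proof of Theorem 5 uses the energy function of Hegselmann–Krause dynamics [11, 12].

## 3 Problem Statement

**Threat Model:** The graph is fixed. In every round, the attacker may send any vector over each malicious link.

**Attacker's Knowledge:** As in [1], the attacker knows the risk, the graph, the parameters and all benign models.

**Defender's Knowledge and Goal:** Benign clients run BALANCE and know nothing about the attack. For a common initial model, let $\bar v^t$ be the result of $t+1$ exact gradient steps. This is what every client would send with no attack and no noise.

The goal is *containment*: with the other parameters fixed, all but a vanishing $\pi$-fraction of the clients should stay close to $\bar v^t$ as $\varepsilon\to0$.

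## 4 The Two Attacks

**The ramp attack.** Let $F$ be quadratic. Let $e$ be a unit eigenvector for the smallest eigenvalue of its Hessian, with $\langle w^*,e\rangle\ge0$.

- In Phase I, the attacker sends $w^*$ until the benign models are near it.
- In Phase II, it restarts its clock and sends $w^*+c\Lambda^te$, for suitable $c>0$ and $\Lambda>1$.

The resulting error decays slowly along the graph, so adjacent models always look similar.

**The peeling attack.** A *rope* has $m$ layers of three clients, where $m$ is even. Consecutive layers are completely joined. The graph $\mathcal H_m$ consists of two ropes and a hub adjacent to all $6m$ rope clients. Three malicious clients are each joined to the twelve clients in the end layers, which gives 36 links.

Fix $e\perp w^*$ with $\|e\|=\gamma\|w^*\|$, put $q=\gamma/10$, and define

$$\Psi(x)=\min\{2.5x+0.01,\ (1+q)x+0.99\}.\tag{2}$$

Use the sign $+$ on one rope and $-$ on the other. To an end layer that holds $w^*\pm xe$, the attacker sends $w^*\pm\Psi(x)e$. One after another, the layers stop accepting the hub, while they continue to accept each other.

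## 5 Theoretical Performance Analysis

The first two assumptions hold throughout.

**Assumption 1.** $F$ is $\mu$-strongly convex and $L$-smooth, and $0<\eta<1/L$. Hence an exact gradient step is $(1-\eta\mu)$-Lipschitz.

**Assumption 2.** $\mathcal G_B$ is connected, and $\|g_i^t-\nabla F(w_i^t)\|\le\delta$ for all benign $i$ and all $t$. The error may come from sampling or from non-IID data.

The third is used in Theorems 2 and 3. It involves only the attack-free trajectory.

**Assumption 3.** All benign clients have the same initial model. The radii $r_t=\gamma_t\|\bar v^t\|$ are positive, and $(1-\eta\mu)r_t\le\beta r_{t+1}$ for some $\beta<1$.

For example, suppose the clients start at $w^*\ne0$, or start at $0$ with $F$ quadratic and $w^*\ne0$. Then one can take $\beta=1-\eta\mu$ for Variant I. For the default schedule with $T$ large, one can take $\beta=(1-\eta\mu)e^{\kappa/T}$.

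In Theorems 1 and 4 we set $\beta=1-\eta\mu$. Define

$$s=\frac{1-\beta}{(1-\alpha)\beta},\qquad Q=D\big((1+s)I-P\big),\qquad Z=Q^{-1},\qquad R_i=Z_{ii}.$$

Thus $s\approx\eta\mu/(1-\alpha)$ is a rescaled learning rate. Make each benign edge a unit resistor, and connect each client $j$ to ground with conductance $sd_j$. Then $R_i$ is the effective resistance between $i$ and ground. Let $R_{\min}=\min_iR_i$.

### 5.1 One Malicious Link

**Theorem 1 (Divergence).** Let $F$ be quadratic, with smallest Hessian eigenvalue $\mu$ and $w^*\ne0$. Suppose that $b\ge1$ and

$$\underline\gamma R_{\min}>2,\qquad \delta<\frac\mu6\Big(\underline\gamma-\frac2{R_{\min}}\Big)\|w^*\|.$$

From any initial models, the ramp attack makes $\|v_i^t-w^*\|$ grow exponentially in $t$ for every benign $i$. No client rejects any model during Phase II.

*Proof.* See Appendix A. ∎

**Theorem 2 (Converse).** Let $F$ be quadratic, $\delta=0$ and $\alpha\ge1/2$, and let Assumption 3 hold. Suppose there is one malicious link, at client $o$, and $\gamma R_o\le1/4$. Suppose also that one of the following holds:

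- (a) $\mathcal G_B$ is a torus $\mathbb Z_m^k$ with $m\ge3$ and $k\ge1$.
- (b) Every edge has effective resistance at most $\gamma$ in $\mathcal G_B$.

Then under every attack, benign neighbors always accept each other, and

$$\|v_i^t-\bar v^t\|\le\tfrac43Z_{io}r_t\le\tfrac13\|\bar v^t\|\quad(i\in\mathcal B),\qquad \sum_i\pi_i\|v_i^t-\bar v^t\|\le\frac{4r_t}{3s\,\mathrm{vol}}.$$

*Proof.* See Appendix B. ∎

For a constant threshold on vertex-transitive graphs of either type, the transition therefore lies between $\gamma R_o=1/4$ and $\gamma R_o=2$.

**Corollary 1.** Let $\mathcal G_B=\mathbb Z_m^k$ and $s\le1/2$. Let $\gamma_t=\gamma$ be at most a small constant depending on $k$. The values of $s$ at which $\gamma R_o=2$ and $\gamma R_o=1/4$ both have the form shown below, with constants depending only on $k$.

| Benign graph | Order of $R_o$ | Critical $s$ |
|---|---|---|
| Ring | $\frac1{ns}+s^{-1/2}$ | $\Theta(\gamma^2+\gamma/n)$ |
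| Two-dimensional torus | $\frac1{ns}+\log\frac1s$ | $e^{-\Theta(1/\gamma)}+\Theta(\gamma/n)$ |
| Torus with $k\ge3$ | $\frac1{ns}+1$ | $\Theta(\gamma/n)$ |

*Proof.* See Appendix B. ∎

Adding benign clients eventually defeats one malicious link in dimension three. At a small fixed learning rate, it never does so in dimensions one and two.

*Remark.* Periodizing the Green function of the infinite path gives $R_i\ge1/(2\sqrt{s(2+s)})$ on every ring. For Variant I with $\gamma=0.3$ and $\alpha=1/2$, Theorem 1 thus applies to rings of all lengths when $\eta\mu\le1.3\times10^{-3}$ and $\delta$ is small. This does not contradict the theorems of [1]. It shows that the attacker can falsify their bounded-model assumption.

### 5.2 Many Malicious Links

**Theorem 3 (Containment).** Let Assumption 3 hold, and let $\delta\le\nu\mu r_t$ for all $t$. Let $\lambda=\max\{\lambda_2,0\}$ and $\sigma=s/(1+s)$. Suppose that

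$$\tau:=\frac{1-(2+\gamma)\nu}{3+2\gamma}>0,\qquad \Delta:=1-\lambda-(1-\tau)^2>0,\qquad \varepsilon\le\frac{\tau^2\Delta^2\sigma}{40}.$$

Then there is a set $A\subseteq\mathcal B$ with $\pi(A)\le4\varepsilon/\Delta$ such that the following holds under every attack and in every round. Adjacent clients outside $A$ accept each other. Each client outside $A$ satisfies $\|v_i^t-\bar v^t\|\le r_t/2$, and

$$\sum_{i\notin A}\pi_i\|v_i^t-\bar v^t\|\le\frac{10\,\varepsilon}{\Delta\sigma}\,r_t+\frac\delta\mu .$$

*Proof.* See Appendix C. ∎

For $\delta=0$ and $\gamma\le0.3$, the spectral condition holds when $\lambda_2\le0.478$. By Friedman's bound $\lambda_2\le2\sqrt{d-1}/d+o(1)$ [13], this covers random $d$-regular benign graphs with fixed $d\ge17$, with high probability. As $\gamma\to0$, the condition becomes $\lambda_2<5/9$.

*Remark.* For fixed $\gamma$ and $\Delta$ and for $s\le1$, both the condition on $\varepsilon$ and the attack term have optimal order. Take $F=\frac\mu2\|w-w^*\|^2$, a complete benign graph, $b_i=\varepsilon d_i$, $\delta=0$ and $\gamma_t=\gamma$. Start at $w^*$, and let the attacker send $(1+\gamma)v_i^t$ to client $i$. Put $\varepsilon'=\varepsilon/(1+\varepsilon)$. All clients have the same error, which obeys

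$$x^{t+1}=\beta x^t+\beta(1-\alpha)\gamma\varepsilon'(x^t+w^*).$$

It tends to $\gamma\varepsilon'w^*/(s-\gamma\varepsilon')$ if $\gamma\varepsilon'<s$, and diverges otherwise.

The next result shows that an arbitrary constant spectral gap cannot replace the condition $\Delta>0$.

**Theorem 4 (Expansion is not enough).** Let $F=\frac\mu2\|w-w^*\|^2$ in dimension at least two, and let all benign clients start at $w^*\ne0$. Suppose $\delta=0$, $\gamma_t=\gamma\le0.3$ and $s\le\gamma^2/300$. For every even $m$, the graph $\mathcal H_m$ has $\lambda_2\le6/7$, and the peeling attack gives $\|v_i^t-w^*\|\to\infty$ for every benign client except the hub.

*Proof.* See Appendix D. ∎

### 5.3 A Fixed Radius

**Theorem 5 (Repair).** Replace (1) by $\|v-v_i^t\|\le r$ for a constant $r$. Let $\alpha>0$ and $\delta=0$, and let the benign clients share their initial model. On every graph, under every attack and for every $T$,

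$$\frac1{nT}\sum_{t=1}^T\sum_{i\in\mathcal B}\|v_i^t-\bar v^t\|^2\le\frac{1-\alpha}{4\alpha}\Big(\frac r{\eta\mu}\Big)^2\frac bn .$$

*Proof.* See Appendix E. ∎

On the networks of Theorems 1 and 4 with boundedly many malicious links, this error is $O(1/n)$. The failures above are therefore caused by tying the radius to the norm.

## 6 Discussion and Limitations

**Peeling with a decaying threshold:** Steps 1 and 2 of Appendix D remain valid when $0.996\gamma\le\gamma_t\le\gamma$. The layers then reject the hub no later than before, so the errors dominate those for a constant threshold. Under the default schedule, they exceed any prescribed bound at some round once $T$ is large enough.

**Peeling with bounded degree:** Replace the hub by a $d$-regular graph with second eigenvalue at most $6/7$. Attach each of its vertices to $p$ clients of one rope and to their mirror images, with one such edge per rope client. These vertices stay at $w^*$ by symmetry, so the ropes evolve as before.

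The off-diagonal block of the normalized adjacency matrix has norm at most $\sqrt{p/(2d)}$. Weyl's inequality gives $\lambda_2\le6/7+\sqrt{p/(2d)}$. All but a fraction $1/(2p+1)$ of the benign clients diverge.

**What is not proved:** For small $\gamma$, the critical second eigenvalue for containment lies between $5/9$ and $6/7$, and we do not determine it. Theorem 2 does not cover all graphs. Theorems 1, 2 and 4 concern quadratic risks, and Theorems 2, 4 and 5 use exact gradients. We do not treat unbounded noise or time-varying graphs, and we report no experiments.

## 7 Conclusion and Future Work

A small FEMB protects the typical BALANCE client on strong expanders. It does not do so on rings, on two-dimensional tori, or on all expanders. A fixed radius restores an average guarantee on every graph. The critical eigenvalue and the non-convex case remain open.

## A Proof of Theorem 1

We use Lemma 1 from Appendix F. Primes denote quantities computed with $s'$ in place of $s$. By continuity, we can choose $s'>s$ such that

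$$\gamma':=2/R'_{\min}<\underline\gamma,\qquad \zeta:=(\underline\gamma-\gamma')\|w^*\|/3>2\delta/\mu .$$

Put $c=\zeta/2$ and $\Lambda=\beta(1+(1-\alpha)s')$. Since $\beta(1+(1-\alpha)s)=1$, we have $\Lambda>1$.

**Step 1: a slowly varying profile.** Set $\phi=1$ on malicious clients. For benign $i$, require $(1+s')\phi_i$ to equal the mean of $\phi$ over all neighbors of $i$. By contraction, this system has a unique solution, with values in $[0,1]$. By connectivity it is positive. Since $(1+s')\phi_i\le1$,

$$(Q'\phi)_i=b_i\big(1-(1+s')\phi_i\big)\ge0 .$$

For $j\sim i$, Lemma 1(c) and $R_i'>2$ give

$$\phi_i\le\frac{\phi_j}{1-1/R_i'}\le(1+\gamma')\phi_j .$$

If $b_i\ge1$, Lemma 1(c) also gives $\phi_i\ge R_i'(1-(1+s')\phi_i)$. Lemma 1(b) gives $s'\le1/R_i'$. Hence $1\le(1+s'+1/R_i')\phi_i\le(1+\gamma')\phi_i$. Therefore

$$|\phi_i-\phi_j|\le\gamma'\phi_i\tag{3}$$

for every benign $i$ and every neighbor $j$, benign or malicious.

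**Step 2: Phase I.** Whatever is accepted, aggregation does not increase $E_t=\max_i\|v_i^t-w^*\|$. Thus $E_{t+1}\le\beta E_t+\eta\delta$. Since $\delta/\mu<\zeta/2$, eventually $E_t\le\zeta/2$. Phase II starts then.

**Step 3: Phase II.** Put $z_i^t=w^*+c\Lambda^t\phi_ie$. For malicious $i$, this is the message sent. When everything is accepted and gradients are exact, $z^t$ solves the update equations. Indeed, aggregation multiplies $\phi_i$ by $1+(1-\alpha)s'$, and the gradient step multiplies it by $\beta$. Since $\langle w^*,e\rangle\ge0$,

$$\|z_i^t\|\ge\max\{\|w^*\|,\ c\Lambda^t\phi_i\}.$$

We show by induction that $\|v_i^t-z_i^t\|\le\zeta$ for all $i$. This holds at $t=0$. If it holds at $t$, then (3) gives, for each neighbor $j$ of a benign $i$,

$$\|v_i^t-v_j^t\|\le\gamma'\|z_i^t\|+2\zeta\le\underline\gamma\|z_i^t\|-\zeta\le\gamma_t\|v_i^t\|.$$

So every model is accepted, and the next deviation is at most $\beta\zeta+\eta\delta\le\zeta$. It follows that $\|v_i^t-w^*\|\ge c\phi_i\Lambda^t-\zeta$. ∎

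## B Proofs of Theorem 2 and Corollary 1

Let $W=\alpha I+(1-\alpha)P$. Let $\psi_l$ be eigenvectors of $P$ that are orthonormal for the inner product defined by $D$. The eigenvalues $\omega_l=\alpha+(1-\alpha)\lambda_l$ of $W$ are nonnegative, and

$$W^\ell D^{-1}=\sum_l\omega_l^\ell\psi_l\psi_l^{\top},\qquad Z=\sum_l\frac{\psi_l\psi_l^\top}{1+s-\lambda_l}.\tag{4}$$

Define $p_\ell(i)=(1-\alpha)\beta^{\ell+1}(W^\ell D^{-1})_{io}\ge0$. Summing the geometric series gives $\sum_{\ell\ge0}p_\ell(i)=Z_{io}$.

**Step 1: two estimates.** We claim that

$$\sum_\ell\big|((I-P)p_\ell)(o)\big|\le\frac1{d_o},\qquad \sum_\ell|p_\ell(i)-p_\ell(j)|\le\frac12\quad(i\sim j).\tag{5}$$

By (4), each $((I-P)p_\ell)(o)$ is nonnegative. Their sum is $d_o^{-1}\sum_{j\sim o}(R_o-Z_{jo})$, which is at most $1/d_o$ by Lemma 1(b).

In case (b), (4) and Cauchy–Schwarz bound the second sum by

$$\sum_l\frac{|\psi_l(o)|\,|\psi_l(i)-\psi_l(j)|}{1+s-\lambda_l}\le\Big(R_o\sum_{l\ge2}\frac{(\psi_l(i)-\psi_l(j))^2}{1-\lambda_l}\Big)^{1/2}\le\sqrt{R_o\gamma}\le\frac12 .$$

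The inner sum is the effective resistance of the edge $ij$.

In case (a), consider the reflection of the torus that swaps $i$ and $j$. Let $U$ be the set of vertices strictly closer to $i$ than to $j$. A neighbor of a vertex in $U$ lies in $U$, is fixed by the reflection, or is that vertex's mirror image. The mirror image has weight $(1-\alpha)/(2k)\le\alpha$ in $W$.

Hence $W$ preserves the class of functions that are odd under the reflection and nonnegative on $U$. This class contains $\mathbf 1_i-\mathbf 1_j$. Since $W$ is symmetric, the numbers $p_\ell(i)-p_\ell(j)$ all have the same weak sign. The second sum in (5) therefore equals $|f_o|$, where $f=Z(\mathbf 1_i-\mathbf 1_j)$.

We have $f_i=R_i-Z_{ij}\ge0$. Lemma 1(a), applied to $f_i\mathbf 1-f$ with $S=\{i\}$, gives $f\le f_i$. As $f$ is odd, $|f_o|\le R_i-Z_{ij}$. The $2k$ terms of the sum in Lemma 1(b) are equal, so this is at most $1/(2k)$. This proves (5).

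**Step 2: induction over rounds.** Let $H$ be the Hessian and $x_i^t=v_i^t-\bar v^t$. Let $a^t$ be the mean model of the benign neighbors of $o$. If $o$ accepts the malicious message $u^t$, put

$$J^t=\frac{d_o}{d_o+1}(u^t-a^t).$$

Otherwise put $J^t=0$.

Suppose that in all rounds $t'<t$, benign neighbors accepted each other and $\|J^{t'}\|\le\frac43r_{t'}$. The accepted mean at $o$ was then $a^{t'}+J^{t'}/d_o$. Unrolling the linear recursion gives

$$x_i^t=\sum_{\ell<t}p_\ell(i)\,y_\ell,\qquad y_\ell=\Big(\frac{I-\eta H}{\beta}\Big)^{\ell+1}J^{t-1-\ell}.$$

By Assumption 3, $\|y_\ell\|\le\frac43r_t$. Thus

$$\|x_i^t\|\le\tfrac43Z_{io}r_t\le\tfrac43\gamma R_o\|\bar v^t\|\le\tfrac13\|\bar v^t\|.$$

Every acceptance radius therefore lies in $[\frac23r_t,\frac43r_t]$. By (5), adjacent benign models differ by at most $\frac23r_t$, so they are accepted. Again by (5), $\|v_o^t-a^t\|\le\frac43r_t/d_o$. Hence

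$$\|J^t\|\le\frac{d_o}{d_o+1}\Big(1+\frac1{d_o}\Big)\frac43r_t=\frac43r_t,$$

which closes the induction. Finally, $Q\mathbf 1=sD\mathbf 1$ gives $\sum_id_iZ_{io}=1/s$, and the averaged bound follows. ∎

**Proof of Corollary 1.** Fourier expansion gives

$$R_o=\frac1n\sum_{\xi\in\mathbb Z_m^k}\Big(2ks+\sum_{l=1}^k\big(2-2\cos(2\pi\xi_l/m)\big)\Big)^{-1}\asymp\frac1{ns}+\frac1n\sum_{1\le j\le m/2}\frac{j^{k-1}}{s+j^2/m^2}.$$

If $s\ge m^{-2}$, the last term has order $s^{-1/2}$, $\log(1/s)$ or $1$, for $k=1$, $k=2$ or $k\ge3$ respectively. If $s<m^{-2}$, it has order $m$, $\log m$ or $1$. The table still holds in this range, because $s^{-1/2}\le1/(ms)$ and $\log(1/s)\le2\log m+1/(m^2s)$. Solving $R_o\asymp1/\gamma$ gives the last column. ∎

## C Proof of Theorem 3

Put $\theta=(1-\tau)^2\ge4/9$.

**Step 1: a capacity bound.** Let $h\ge1$ on a set $S$ with $\pi(S)=p>0$. By Cauchy–Schwarz,

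$$(p\,\mathrm{vol})^2\le\langle D\mathbf 1_S,ZD\mathbf 1_S\rangle\,\langle h,Qh\rangle .$$

By the expansion of $Z$ in (4), the first factor is at most $\mathrm{vol}\cdot\big(p^2/s+p/(1+s-\lambda)\big)$. Since $1+s-\lambda\ge(1+s)(1-\lambda)$,

$$\frac{\langle h,Qh\rangle}{(1+s)\mathrm{vol}}\ge f(p):=\frac p{p/\sigma+1/(1-\lambda)}\ge p\Big(1-\lambda-\frac p\sigma\Big).\tag{6}$$

The function $f$ is increasing.

**Step 2: the set $A$.** For $A\subseteq\mathcal B$, let $h^A$ minimize

$$\mathcal E(h)=\frac{\langle h,Qh\rangle+\sum_ib_i(1-h_i)^2}{(1+s)\mathrm{vol}}$$

subject to $h=1$ on $A$. Truncation shows that $0\le h^A\le1$. For $i\notin A$,

$$\big((1+s)d_i+b_i\big)h_i^A=\sum_{j\sim i}h_j^A+b_i .\tag{7}$$

Start from $A=\emptyset$, where $\mathcal E(h^A)\le\mathcal E(0)\le\varepsilon$. While some $i\notin A$ has $h_i^A>\tau$, add one such $i$ to $A$.

By (7), raising $h_i^A$ to $1$ increases the numerator of $\mathcal E$ by exactly

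$$\big((1+s)d_i+b_i\big)(1-h_i^A)^2\le(1+s)\theta d_i+b_i .$$

Minimizing again can only lower it. So at every stage, with $p=\pi(A)$,

$$\mathcal E(h^A)\le2\varepsilon+\theta p,\qquad\text{and by (6),}\qquad p(\Delta-p/\sigma)\le2\varepsilon.\tag{8}$$

We claim that $p\le4\varepsilon/\Delta$ at every stage. Suppose this holds just before $i$ is added. Since $\Delta+\theta\le1$, (8) gives $\mathcal E(h^A)\le4\varepsilon/\Delta$. Applying (6) to $h^A/\tau$ and $S=\{i\}$ yields

$$f(\pi_i)\le\frac{4\varepsilon}{\tau^2\Delta}\le\frac{\Delta\sigma}{10}<\frac{\Delta\sigma}4\,\theta\le f\Big(\frac{\Delta\sigma}4\Big).$$

Hence $\pi_i<\Delta\sigma/4$. The old $p$ is at most $\Delta\sigma/10$, so the new $p$ is at most $\Delta\sigma/2$. Then (8) restores $p\le4\varepsilon/\Delta$.

Let $A$ be the final set and $h=h^A$, so that $h\le\tau$ outside $A$. We have $(Qh)_i\le b_i$ outside $A$ by (7), and $(Qh)_i\le(1+s)d_i$ on $A$. Since $\sum_i(Qh)_i=s\sum_id_ih_i$,

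$$\sum_i\pi_ih_i\le\frac\varepsilon s+\frac p\sigma\le\frac{5\varepsilon}{\Delta\sigma}.\tag{9}$$

**Step 3: $h$ bounds the effect of every attack.** Put $M=(3+2\gamma)/(2+\gamma)\le2$, and set $h=1$ on malicious clients. We prove by induction that

$$\|v_i^t-\bar v^t\|\le Mr_th_i+\delta/\mu\qquad(i\in\mathcal B\setminus A).\tag{10}$$

At $t=0$, the left side is at most $\eta\delta\le\delta/\mu$.

Assume (10) in round $t$. Its right side is at most $(M\tau+\nu)r_t=r_t/(2+\gamma)$. So the acceptance radius of a client $i\notin A$ lies in

$$\Big[\frac{2r_t}{2+\gamma},\ \frac{(2+2\gamma)r_t}{2+\gamma}\Big].$$

By the lower bound, $i$ accepts all its benign neighbors outside $A$. By the upper bound, everything it accepts is within $Mr_t$ of $\bar v^t$. Thus every model that $i$ accepts from a neighbor $j$ is within $Mr_th_j+\delta/\mu$ of $\bar v^t$.

Every rejected neighbor has the maximal value $h_j=1$. The mean of $h$ over accepted neighbors is therefore at most its mean over all neighbors. By (7), that mean is at most $(1+s)h_i$. Since $\alpha+(1-\alpha)(1+s)=1/\beta$,

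$$\|w_i^{t+1}-\bar v^t\|\le Mr_th_i/\beta+\delta/\mu .$$

This also holds if $i$ accepts nothing. The next gradient step multiplies the bound by $1-\eta\mu$ and adds $\eta\delta$. Assumption 3 then gives (10) in round $t+1$. The theorem follows from (9) and (10). ∎

## D Proof of Theorem 4

Delete the hub's row and column from $P$. The remaining row sums are at most $6/7$. Cauchy interlacing for $D^{1/2}PD^{-1/2}$ gives $\lambda_2\le6/7$.

**Step 1: reduction to one rope.** By symmetry, layer $k$ of the two ropes holds $w^*\pm x_ke$ with $x_k\ge0$. The hub accepts a symmetric set of models, so it stays at $w^*$. The malicious messages act as extra layers $x_0=\Psi(x_1)$ and $x_{m+1}=\Psi(x_m)$.

In these units, a layer at $x$ has acceptance radius

$$N(x)=\sqrt{1+\gamma^2x^2}\ge0.99+qx .$$

The inequality follows from Cauchy–Schwarz, since $0.99^2+0.1^2<0.996^2$. The layer accepts the hub exactly when $x\le X:=(1-\gamma^2)^{-1/2}$, and $X\le1.05$.

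Put $\chi(x)=3/7$ for $x\le X$ and $\chi(x)=1/2$ otherwise. While all adjacent layers accept each other, the update is

$$x_k\mapsto\beta\big(\alpha x_k+(1-\alpha)a_k\big),\qquad a_k=\chi(x_k)(x_{k-1}+x_{k+1}).\tag{11}$$

**Step 2: adjacent layers always accept each other.** Let

$$\mathcal C=\{(y,z)\in[0,\infty)^2:\ y\le\Psi(z),\ z\le\Psi(y)\}.$$

This set contains the origin, and it is convex because $\Psi$ is concave. Two layers whose values form a pair in $\mathcal C$ accept each other.

We show that $(x_k,x_{k+1})\in\mathcal C$ in every round. This is automatic for $k=0$ and $k=m$, and it holds initially for all $k$. By convexity, it suffices to prove $(a_k,a_{k+1})\in\mathcal C$ for $1\le k<m$.

Put $\bar a_k=(x_{k-1}+x_{k+1})/2$. The pair $(\bar a_k,\bar a_{k+1})$ is the midpoint of $(x_{k-1},x_k)$ and $(x_{k+1},x_{k+2})$, so it lies in $\mathcal C$. So does $6/7$ times this pair. This settles the cases in which both layers treat the hub alike.

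Otherwise, call the two layers $i$ and $j$, with $y=x_i>X\ge z=x_j$. One inequality is immediate:

$$a_j\le\bar a_j\le\Psi(\bar a_i)=\Psi(a_i).$$

For the other, put $p=1+q\le1.03$. The other neighbor of layer $i$ has value at most $py+0.99$. The other neighbor of layer $j$ has value at least $(z-0.01)/2.5$. Hence

$$a_i\le\tfrac12(py+0.99+z),\qquad a_j\ge\tfrac37y+\tfrac6{35}(z-0.01).$$

Layer $i$ rejects the hub, so $qy+0.99\le N(y)<y$. Together with $z\le y$, this gives

$$a_i\le y+\frac z2\le\frac{15y+6z}{14}\le2.5a_j+0.01 .$$

Using $y\le pz+0.99$, we also obtain

$$a_i-pa_j\le\frac{py}{14}+\Big(\frac12-\frac{6p}{35}\Big)z+0.497\le\Big(\frac{p^2}{14}+\frac12-\frac{6p}{35}\Big)z+0.57 .$$

The last bracket equals $0.4$ at $p=1$ and decreases on $[1,1.03]$. As $z\le1.05$, the right side is at most $0.99$. Thus $a_i\le\Psi(a_j)$, and (11) holds in every round.

**Step 3: divergence.** The map (11) preserves the coordinatewise order, and the trajectory starts at $0$. Hence every coordinate is nondecreasing in time. By Step 2, either all coordinates tend to infinity or all converge.

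Suppose they converge to $x$. Since $\chi$ is left-continuous, $x$ is a fixed point, so $a_k=(1+s)x_k$. Put $u_k=x_{k-1}-x_k$. Then

$$u_k-u_{k+1}=\Big(\frac{1+s}{\chi(x_k)}-2\Big)x_k .$$

This is at most $0.35x_k$ for every $k$, and equals $2sx_k$ when $x_k>X$.

We prove by downward induction from $k=m/2+1$ that

$$u_k\le\min\{0.8x_k,\ qx_k+0.9\}.\tag{12}$$

By symmetry $u_{m/2+1}=0$, which is the base case. Assume (12) for $k+1$. Substituting $x_{k+1}=x_k-u_{k+1}$ gives

$$u_{k+1}\le\tfrac49x_k,\qquad u_{k+1}\le\frac{qx_k+0.9}{1+q}.$$

The first bound gives $u_k\le(4/9+0.35)x_k\le0.8x_k$. If $x_k\le X$, this is at most $0.9$. If $x_k>X$, the second bound and $2s\le2q^2/3\le q^2/(1+q)$ give $u_k\le qx_k+0.9$. This proves (12).

At $k=1$, (12) gives

$$x_0\le\min\{1.8x_1,\ (1+q)x_1+0.9\}<\Psi(x_1)=x_0,$$

a contradiction. ∎

## E Proof of Theorem 5

Let $\Phi(v)=\sum_{\{i,j\}:\,i\sim j}\min\{\|v_i-v_j\|^2,r^2\}$. It starts at zero. A gradient step is nonexpansive, so it does not increase $\Phi$.

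Consider one aggregation step, and put $u_i=w_i^{t+1}-v_i^t$. Acceptance between benign clients is now symmetric. Suppose $i$ accepts $a_i$ benign and $c_i$ malicious models. Let $f_i$ be the sum of $v-v_i$ over the accepted malicious models $v$, so that $\|f_i\|\le c_ir$. The update rule gives

$$\sum_{j\sim i\text{ accepted}}(v_i-v_j)=f_i-\frac{a_i+c_i}{1-\alpha}u_i .$$

Rejected edges already contribute the maximum $r^2$ to $\Phi$. On accepted edges, expand the square and use $\|u_i-u_j\|^2\le2\|u_i\|^2+2\|u_j\|^2$. This yields

$$\begin{aligned}\Phi(v+u)-\Phi(v)&\le\sum_i\Big[2c_i\big(r\|u_i\|-\|u_i\|^2\big)-\frac{2\alpha}{1-\alpha}(a_i+c_i)\|u_i\|^2\Big]\\&\le\frac{br^2}2-\frac{2\alpha}{1-\alpha}\sum_i\|u_i\|^2 .\end{aligned}$$

The last step uses that $u_i=0$ when $a_i+c_i=0$. Summing over rounds and using $\Phi\ge0$,

$$\sum_{t<T}\sum_i\|u_i^t\|^2\le\frac{1-\alpha}{4\alpha}\,Tbr^2 .$$

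Finally, $\|v_i^{t+1}-\bar v^{t+1}\|\le(1-\eta\mu)\big(\|v_i^t-\bar v^t\|+\|u_i^t\|\big)$. Young's convolution inequality gives

$$\sum_{t=1}^T\|v_i^t-\bar v^t\|^2\le(\eta\mu)^{-2}\sum_{t<T}\|u_i^t\|^2 .$$

Summing over $i$ proves the theorem. ∎

## F Useful Technical Lemma

The following facts are standard in the theory of electrical networks.

**Lemma 1.** Let $s>0$.

- (a) If $f\ge0$ on a set $S$ and $Qf\ge0$ outside $S$, then $f\ge0$.
- (b) We have $0\le Z_{ji}\le R_i$ and $\sum_{j\sim i}(R_i-Z_{ji})+sd_iR_i=1$.
- (c) If $Qf\ge0$, then $f_i\ge R_i(Qf)_i$, and $f_j\ge(1-1/R_i)f_i$ for $j\sim i$.

*Proof.* (a) At a negative minimum $i\notin S$, we would have $(Qf)_i\le sd_if_i<0$.

(b) Apply (a) to $Z_{\cdot i}$ with $S=\emptyset$, and to $R_i\mathbf 1-Z_{\cdot i}$ with $S=\{i\}$. The identity is $(QZ)_{ii}=1$.

(c) The first claim follows from $f=Z(Qf)$ and $Z\ge0$. For the second, apply (a) to $f-(f_i/R_i)Z_{\cdot i}$ with $S=\{i\}$. This gives $f_j\ge f_iZ_{ji}/R_i$, and (b) gives $Z_{ji}\ge R_i-1$. ∎
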